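\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tr}{\mathrm{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{\sf Exact Semi-Definite Programs for Piecewise SOS-Convex Moment Optimization via a Single Linear Alternative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Huang, Jeyakumar and Li that a piecewise Sum-of-Squares (SOS)-convex moment problem over a projected spectrahedron has an exact SOS reformulation. Taylor's formula shows that a certain homogeneous system of strict linear matrix inequalities has no solution. One nearest-point argument then produces all the multipliers and all the sums of squares at once. The proof needs neither compactness of the support nor the existence of a minimizer. It also shows that the additional strong duality and sign assumptions in their recovery theorem always hold.
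\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the problem of minimizing an expected piecewise loss under moment bounds,
\begin{equation}\label{P}\tag{P}
\inf_{\mu\in\mathcal P_\Omega}\big\{\E_\mu[g] : \E_\mu[h_j]\le\gamma_j,\ j=1,\ldots,J\big\},
\qquad g=\min_{k=1,\ldots,r}\ \max_{\ell=1,\ldots,L}g_\ell^k .
\end{equation}
Here $g_\ell^k$ and $h_j$ are Sum-of-Squares (SOS)-convex polynomials, and $\mu$ ranges over probability measures on a projected spectrahedron $\Omega\subseteq\R^m$. The main theorem of Huang, Jeyakumar and Li \cite[Theorem~3.4]{HJL} states that, for compact $\Omega$ and under two constraint qualifications, the minimum of \eqref{P} equals the maximum of an explicit SOS program, and hence of a Semi-Definite Program (SDP).

Their proof finds the parts of a dual solution in four stages. Infinite-dimensional conic duality \cite{Shapiro} gives the multipliers of the moment constraints. The minimax theorem gives weights for the pieces. Lagrangian duality gives matrix multipliers for the support. Finally, the resulting non-negative SOS-convex polynomials are SOS. This last fact \cite[Corollary~2.3]{JV} combines a Taylor expansion of Helton and Nie \cite{HN} with the theorem that a convex polynomial bounded below attains its infimum \cite{BK}. We know of no other proof of the full theorem. The recent extension to Wasserstein balls \cite{Dizon} also passes through minimax and Lagrangian duality for its finite convergence result.

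We replace the four stages by one use of an elementary fact: a subspace of symmetric matrices that contains no positive definite matrix is orthogonal to a non-zero positive semi-definite matrix. For a suitable subspace, the diagonal blocks of that matrix form the entire dual solution.

The ingredients are known. The fact just stated is the standard matrix form of Gordan's alternative; see \cite[Section~5.9.4]{BV}. Our other tool is Lasserre's Jensen inequality for linear functionals \cite[Theorem~2.6]{Lasserre}. It is a familiar route to exactness in SOS-convex polynomial optimization, including problems with a matrix inequality constraint \cite{HuangNie}, which correspond to the case $r=L=1$, $J=0$. The reduction of a piecewise convex moment problem to one atom per piece appears in \cite{Han}; see also \cite{ZKW}. Closest to our argument is the recovery theorem \cite[Theorem~3.6]{HJL}, from which we take the passage from one functional per piece to an atomic measure. In \cite{HJL} that computation comes after exactness has been proved. Our observation is that, applied to a \emph{strict homogeneous} system, it proves exactness. Strictness gives every piece positive mass, so no limiting or closedness argument is needed.

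\textbf{Our contributions}.
\begin{enumerate}[label=(\roman*)]
\item We prove the exact reformulation, with dual attainment, from two short lemmas that are proved in full. No duality theorem, minimax theorem or representation theorem for non-negative polynomials is invoked, and $\Omega$ need not be bounded or closed.
\item We obtain the SOS representation of non-negative piecewise SOS-convex functions \cite[Theorem~2.4]{HJL} as a special case, where previously it was a prerequisite.
\item We show that every minimizer of the moment SDP yields an optimal measure. This removes the strong duality and sign assumptions from \cite[Theorem~3.6]{HJL}.
\end{enumerate}

Section~\ref{sec:prelim} contains the two lemmas. Section~\ref{sec:main} proves the main theorem and its consequences. Section~\ref{sec:app} treats a Newsvendor model with unbounded demand, and Section~\ref{sec:concl} concludes.

\section{Linear Functionals and SOS-Convex Polynomials}\label{sec:prelim}

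We first fix notation. The space $\mathbb S^n$ of symmetric $(n\times n)$ matrices carries the inner product $\tr(AB)$ and the associated norm. We write $A\succeq0$ and $A\succ0$ for positive semi-definiteness and positive definiteness. Recall that $\tr(AB)\ge0$ for $A,B\succeq0$, with strict inequality if $A\ne0$ and $B\succ0$.

Fix an even integer $d\ge2$. Let $b=b(v)=(1,v_1,\ldots,v_m,\ldots)^\top$ list the monomials of degree at most $d/2$ in $v\in\R^m$, and let $\Sigma_d^2$ be the set of SOS polynomials in $v$ of degree at most $d$. If $Q\succeq0$, then $b^\top Qb=\|Q^{1/2}b\|^2\in\Sigma_d^2$. This polynomial is zero only if $Q=0$, because monomials are linearly independent.

Let $V$ be the finite-dimensional space spanned by the polynomials in $v$ of degree at most $d$ and by $N$ further variables $\xi_1,\ldots,\xi_N$. A linear functional $\phi\in V^*$ acts entrywise on vectors and matrices.

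\begin{definition}[\textbf{SOS-convexity} \cite{HN}]
A polynomial $f$ is SOS-convex when $\nabla^2f=P^\top P$ for some matrix $P$ with polynomial entries.
\end{definition}

The first lemma is Lasserre's inequality, stated so as to allow zero mass. The proof follows \cite{HN,Lasserre}.

\begin{lemma}[\textbf{Jensen's inequality}]\label{lem:jensen}
Let $\phi\in V^*$ and $u\in\R^m$ satisfy $\phi(bb^\top)\succeq0$ and $\phi(v)=\phi(1)u$. Then $\phi(1)f(u)\le\phi(f)$ for every SOS-convex polynomial $f(v)$ of degree at most $d$.
\end{lemma}

\begin{proof}
Write $\nabla^2f=P^\top P$. The squares of the entries of $P$ sum to $\tr\,\nabla^2f$, and their leading forms cannot cancel, so these entries have degree at most $d/2-1$. Hence $P(u+t(v-u))\,(v-u)=C(t)b(v)$ for a matrix $C(t)$ that is polynomial in $t$. Taylor's formula reads
\[
f(v)=f(u)+\nabla f(u)^\top(v-u)+b^\top Qb,\qquad Q=\int_0^1(1-t)\,C(t)^\top C(t)\,dt\succeq0 .
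\]
Applying $\phi$ gives $\phi(f)=\phi(1)f(u)+\tr\big(Q\,\phi(bb^\top)\big)\ge\phi(1)f(u)$.
\end{proof}

The second lemma has the usual nearest-point proof.

\begin{lemma}[\textbf{Gordan's alternative for matrices}]\label{lem:gordan}
If a linear subspace $W\subseteq\mathbb S^n$ contains no positive definite matrix, then some $Y\succeq0$ with $\tr\,Y=1$ is orthogonal to $W$.
\end{lemma}

\begin{proof}
Let $\pi$ be the orthogonal projection onto $W$. Choose $Y$ minimizing $\|\pi Y\|^2$ over the compact convex set $\{Y\succeq0:\tr\,Y=1\}$, and put $A=\pi Y$. For every unit vector $x$, the derivative at $Y$ in the direction $xx^\top-Y$ is non-negative, that is, $x^\top Ax\ge\|A\|^2$. Since $A\in W$ is not positive definite, $A=0$.
\end{proof}

\section{Exact Programs for Piecewise SOS-Convex Moment Problems}\label{sec:main}

Throughout, the indices range over $k=1,\ldots,r$, $\ell=1,\ldots,L$, $j=1,\ldots,J$ and $t=1,\ldots,N$, where $J=0$ and $N=0$ are allowed. The polynomials $g^k_\ell$ and $h_j$ are SOS-convex of degree at most $d$. Given $F_0,\ldots,F_m,M_1,\ldots,M_N\in\mathbb S^\nu$, the support is
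\[
\Omega=\{v\in\R^m: F(v,\xi)\succeq0\text{ for some }\xi\in\R^N\},\qquad
F(v,\xi)=F_0+\sum_{i=1}^mv_iF_i+\sum_t\xi_tM_t .
\]
This set is $\sigma$-compact, hence Borel. Let $\mathcal P_\Omega$ consist of the Borel probability measures on $\Omega$ with $\E_\mu[\|v\|^d]<\infty$, which is no restriction when $\Omega$ is compact. The Dirac measure at $u$ is $\1_u$, and $\Delta=\{\delta\in\R_+^L:\sum_\ell\delta_\ell=1\}$.

The SOS program of \cite{HJL} is
\begin{equation}\label{D}\tag{D}
\begin{aligned}
\sup\quad&-\sum_j\lambda_j\gamma_j-\lambda_{J+1}\\
\text{s.t.}\quad&\sum_\ell\delta_\ell^kg_\ell^k+\sum_j\lambda_jh_j+\lambda_{J+1}-\tr\big(Z_kF(v,0)\big)\in\Sigma_d^2\quad\text{for all }k,\\
&\tr(Z_kM_t)=0,\quad Z_k\succeq0,\quad\delta^k\in\Delta\quad\text{for all }k,t,\qquad\lambda\in\R_+^J\times\R .
\end{aligned}
\end{equation}
Its feasible set is the same for every even $d$ that bounds the degrees of the data; \cite{HJL} takes the least one.

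\begin{assumption}[\textbf{Strict feasibility}]\label{ass}
There exist $(\bar v,\bar\xi)$ with $F(\bar v,\bar\xi)\succ0$, and $\bar\mu\in\mathcal P_\Omega$ with $\E_{\bar\mu}[h_j]<\gamma_j$ for all $j$.
\end{assumption}

The hypotheses of \cite[Theorem~3.4]{HJL} imply Assumption~\ref{ass}. They include the existence of $(\bar v,\bar\xi)$, and they require $(\gamma_1,\ldots,\gamma_J,1)$ to be an interior point of
\[
\Big\{\Big(\int_\Omega h_1\,d\mu,\ldots,\int_\Omega h_J\,d\mu,\ \mu(\Omega)\Big):\mu\ge0\Big\}+\R_+^J\times\{0\}.
\]
This set then contains $(\gamma_1-\varepsilon,\ldots,\gamma_J-\varepsilon,1)$ for some $\varepsilon>0$, which provides $\bar\mu$. The next theorem therefore contains theirs.

\begin{theorem}[\textbf{Exact SOS reformulation}]\label{thm:main}
Let Assumption~\ref{ass} hold. For each $\rho\in\R$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\E_\mu[g]\ge\rho$ for every $\mu$ feasible for \eqref{P}.
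\item No $\phi_1,\ldots,\phi_r\in V^*$ and $w\in\R^r$ with $\sum_kw_k=0$ satisfy, for all $k,j,\ell$,
\begin{equation}\label{eq:system}
\phi_k(bb^\top)\succ0,\quad\phi_k(F)\succ0,\quad\sum_{s=1}^r\phi_s(\gamma_j-h_j)>0,\quad w_k+\phi_k(\rho-g_\ell^k)>0 .
\end{equation}
\item Problem \eqref{D} has a feasible point of value $\rho$.
\end{enumerate}
Consequently, $\inf\eqref{P}=\max\eqref{D}$ whenever $\inf\eqref{P}>-\infty$. In particular, $\min\eqref{P}=\max\eqref{D}$ if \eqref{P} has a minimizer.
\end{theorem}

\begin{proof}
\textbf{[(i)$\implies$(ii)].} Suppose that \eqref{eq:system} has a solution. The numbers $p_k=\phi_k(1)$ are diagonal entries of positive definite matrices, so they are positive. By homogeneity we may assume that $\sum_kp_k=1$. Put $u_k=\phi_k(v)/p_k$. As $F$ is affine, $F(u_k,\phi_k(\xi)/p_k)=\phi_k(F)/p_k\succ0$. Thus $u_k\in\Omega$ and $\mu=\sum_kp_k\1_{u_k}\in\mathcal P_\Omega$. By Lemma~\ref{lem:jensen},
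\begin{align}
\E_\mu[h_j]&=\sum_kp_kh_j(u_k)\le\sum_k\phi_k(h_j)<\gamma_j,\label{eq:h}\\
\E_\mu[g]&\le\sum_kp_k\max_\ell g_\ell^k(u_k)\le\sum_k\max_\ell\phi_k(g_\ell^k)<\sum_k(w_k+\rho p_k)=\rho .\label{eq:g}
\end{align}
So (i) fails.

\textbf{[(ii)$\implies$(iii)].} Arrange the left-hand sides of \eqref{eq:system} as the blocks of a block-diagonal matrix. This matrix is linear in $(\phi_1,\ldots,\phi_r,w)$, where $\sum_kw_k=0$, and by (ii) it is never positive definite. Apply Lemma~\ref{lem:gordan} to the range of this linear map. The corresponding diagonal blocks $Q_k\succeq0$, $Z_k\succeq0$, $\lambda_j\ge0$, $\delta_\ell^k\ge0$ of $Y$ are not all zero, and orthogonality says that
\[
\sum_k\phi_k\Big(b^\top Q_kb+\tr(Z_kF)+\sum_j\lambda_j(\gamma_j-h_j)+\sum_\ell\delta_\ell^k(\rho-g_\ell^k)\Big)+\sum_kw_k\sum_\ell\delta_\ell^k=0
\]
for all such $(\phi_1,\ldots,\phi_r,w)$. Varying $w$ shows that $\tau=\sum_\ell\delta_\ell^k$ does not depend on $k$. Varying $\phi_k$ gives, for each $k$, the polynomial identity
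\begin{equation}\label{eq:identity}
\sum_\ell\delta_\ell^k\big(g_\ell^k(v)-\rho\big)+\sum_j\lambda_j\big(h_j(v)-\gamma_j\big)=b(v)^\top Q_kb(v)+\tr\big(Z_kF(v,\xi)\big).
\end{equation}

Suppose that $\tau=0$. Then every $\delta_\ell^k$ is zero, and \eqref{eq:identity} gives $\sum_j\lambda_j(h_j-\gamma_j)\ge0$ on $\Omega$. Integrating against $\bar\mu$ forces every $\lambda_j$ to be zero. Evaluating \eqref{eq:identity} at $(\bar v,\bar\xi)$ now gives $Z_k=0$, and then $b^\top Q_kb=0$ gives $Q_k=0$. So all the blocks vanish, a contradiction.

We may therefore rescale so that $\tau=1$, that is, $\delta^k\in\Delta$. Put $\lambda_{J+1}=-\rho-\sum_j\lambda_j\gamma_j$. The coefficient of $\xi_t$ in \eqref{eq:identity} gives $\tr(Z_kM_t)=0$, and setting $\xi=0$ gives the SOS constraint of \eqref{D}. The objective value is $\rho$.

\textbf{[(iii)$\implies$(i)].} Take a feasible point of \eqref{D} of value $\rho$. For $v\in\Omega$, choose $\xi$ with $F(v,\xi)\succeq0$. Then $\tr(Z_kF(v,0))=\tr(Z_kF(v,\xi))\ge0$, so for every $k$,
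\[
\max_\ell g_\ell^k(v)\ge\sum_\ell\delta_\ell^kg_\ell^k(v)\ge-\sum_j\lambda_jh_j(v)-\lambda_{J+1}.
\]
Minimizing over $k$ and integrating against a feasible $\mu$ gives $\E_\mu[g]\ge\rho$.

Finally, (iii)$\implies$(i) shows that no value of \eqref{D} exceeds $\inf\eqref{P}$. We have $\inf\eqref{P}\le\E_{\bar\mu}[g]<\infty$. If also $\inf\eqref{P}>-\infty$, then (i)$\implies$(iii) with $\rho=\inf\eqref{P}$ shows that \eqref{D} attains this value.
\end{proof}

The proof of the main theorem is now complete, and we turn to its consequences. The first is \cite[Theorem~2.4]{HJL} without compactness.

\begin{corollary}[\textbf{SOS representation of non-negativity}]
Suppose that $F(\bar v,\bar\xi)\succ0$ for some $(\bar v,\bar\xi)$. Then $g\ge0$ on $\Omega$ if and only if, for each $k$, there are $\delta^k\in\Delta$ and $Z_k\succeq0$ with
\[
\sum_\ell\delta_\ell^kg_\ell^k-\tr\big(Z_kF(v,0)\big)\in\Sigma_d^2\qquad\text{and}\qquad\tr(Z_kM_t)=0\ \text{ for all }t.
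\]
\end{corollary}

\begin{proof}
Take $J=0$ and $\rho=0$ in Theorem~\ref{thm:main}. Every Dirac measure on $\Omega$ is then feasible, so (i) says that $g\ge0$ on $\Omega$.
\end{proof}

To recover an optimal measure, we use the SDP
\begin{equation}\label{S}\tag{S}
\begin{aligned}
\inf_{\phi_k\in V^*,\,z_k\in\R}\quad&\sum_kz_k\\
\text{s.t.}\qquad&\sum_k\phi_k(1)=1,\qquad\sum_k\phi_k(h_j)\le\gamma_j\quad\text{for all }j,\\
&\phi_k(bb^\top)\succeq0,\quad\phi_k(F)\succeq0,\quad\phi_k(g_\ell^k)\le z_k\quad\text{for all }k,\ell .
\end{aligned}
\end{equation}
In the coordinates $y^k_\alpha=\phi_k(v^\alpha)$ and $\xi^k_t=\phi_k(\xi_t)$, this is the program (S) of \cite{HJL}.

\begin{theorem}[\textbf{Recovery without further assumptions}]\label{thm:recovery}
Let Assumption~\ref{ass} hold. Then $\inf\eqref{S}=\inf\eqref{P}$. If $(\phi_k,z_k)_{k=1}^r$ is any minimizer for \eqref{S}, then
\[
\widehat\mu=\sum_{k:\,p_k>0}p_k\1_{u_k},\qquad\text{where}\quad p_k=\phi_k(1),\quad u_k=\phi_k(v)/p_k,
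\]
is a minimizer for \eqref{P}. If $\Omega$ is compact, then \eqref{S} has a minimizer.
\end{theorem}

\begin{proof}
Take any feasible point of \eqref{S} and form $\widehat\mu$. If $p_k>0$, then $u_k\in\Omega$ as before. If $p_k=0$, then the first row of $\phi_k(bb^\top)\succeq0$ vanishes, so $\phi_k(v)=0$. Lemma~\ref{lem:jensen} with $u=0$ then gives $\phi_k(h_j)\ge0$ and $z_k\ge\phi_k(g_1^k)\ge0$. These are the sign conditions assumed in \cite[Theorem~3.6]{HJL}. Applying Lemma~\ref{lem:jensen} to the remaining indices and summing, we get
\[
\E_{\widehat\mu}[h_j]\le\sum_k\phi_k(h_j)\le\gamma_j,\qquad\E_{\widehat\mu}[g]\le\sum_kz_k .
\]
Hence $\inf\eqref{P}\le\inf\eqref{S}$.

Conversely, let $\rho>\inf\eqref{P}$. By Theorem~\ref{thm:main}, the system \eqref{eq:system} has a solution, which we scale so that $\sum_k\phi_k(1)=1$. With $z_k=w_k+\rho\,\phi_k(1)$, it is feasible for \eqref{S} and has value $\rho$. So the two infima agree, and a minimizer for \eqref{S} yields an optimal $\widehat\mu$.

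Now let $\Omega$ be compact. The pairs $(p,u)\in\R_+^r\times\Omega^r$ with $\sum_kp_k=1$ and $\sum_kp_kh_j(u_k)\le\gamma_j$ for all $j$ form a compact set. By \eqref{eq:h} and \eqref{eq:g}, applied for each $\rho>\inf\eqref{P}$, this set is non-empty and the minimum of $\sum_kp_k\max_\ell g_\ell^k(u_k)$ over it is at most $\inf\eqref{P}$. At a minimizing pair, choose $\eta_k$ with $F(u_k,\eta_k)\succeq0$. Then $\phi_k(f)=p_kf(u_k,\eta_k)$ and $z_k=p_k\max_\ell g_\ell^k(u_k)$ define a minimizer for \eqref{S}.
\end{proof}

\section{Application to the Newsvendor Problem}\label{sec:app}

We illustrate the certificates on the two Newsvendor instances of \cite[Section~4]{HJL}, with the demand now ranging over $\Omega=[0,\infty)$, so that $F(v)=v$. Closed-form bounds of this kind are known; see the references in that section. For an order quantity $x$ and a unit cost $c\in(0,1)$, the worst-case cost is $cx-\inf\eqref{P}$ with $g(v)=\min\{x-v,0\}$. The constraints are $\E_\mu[v^i]\le1$, either for $i\in\{1,2\}$ or for $i\in\{1,2,4\}$. Let $d\in\{2,4\}$ be the largest exponent. Assumption~\ref{ass} holds with $\bar v=1/2$ and $\bar\mu=\1_{1/2}$.

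Suppose that $a=xd/(d-1)\ge1$, and put $\theta=a^{1-d}/d$. In \eqref{D}, give the moment of order $d$ the multiplier $\theta$, and set the other entries of $\lambda$ and both $Z_k$ to zero. This point is feasible, since $\theta v^d$ is a square and
\[
x-v+\theta v^d=\begin{cases}\theta(v-a)^2,&d=2,\\ \theta(v^2-a^2)^2+2\theta a^2(v-a)^2,&d=4.\end{cases}
\]
Its value $-\theta$ equals $\E_\mu[g]$ for the feasible measure $\mu=a^{-d}\1_a+(1-a^{-d})\1_0$, so both are optimal. Over $a\ge1$, the cost $cx+\theta$ is least at $a=c^{-1/d}$, where it equals $c^{1-1/d}$. For $c=0.1$, this gives $x\approx1.5811$ with cost $0.3162$ when $d=2$, and $x\approx1.3337$ with cost $0.1778$ when $d=4$. These agree with the values computed in \cite{HJL} for the support $[0,100]$.

\section{Conclusion and Outlook}\label{sec:concl}

The exact SOS reformulation of \eqref{P} is the linear alternative to the strict system \eqref{eq:system}. Each hypothesis has one role in the proof. SOS-convexity turns a solution of the system into a measure, and strict feasibility rules out $\tau=0$.

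Since SOS-convexity enters only through Lemma~\ref{lem:jensen}, it is natural to ask for which other classes of polynomials a strictly feasible functional can be replaced by a measure that does at least as well. The remainder of the proof would then apply unchanged.

{\footnotesize
\begin{thebibliography}{99}

\bibitem{BK} E.~G. Belousov and D.~Klatte. A Frank--Wolfe type theorem for convex polynomial programs. \emph{Comput. Optim. Appl.}, 22:37--48, 2002.

\bibitem{BV} S.~Boyd and L.~Vandenberghe. \emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem{Dizon} N.~D. Dizon, Q.~Y. Huang, T.~D. Chuong, G.~Li, and V.~Jeyakumar. Convergent lifted Lasserre hierarchy of SDPs for minimizing expectation of piecewise polynomial loss over Wasserstein balls. arXiv:2602.20660, 2026.

\bibitem{Han} S.~Han, M.~Tao, U.~Topcu, H.~Owhadi, and R.~M. Murray. Convex optimal uncertainty quantification. \emph{SIAM J. Optim.}, 25:1368--1387, 2015.

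\bibitem{HN} J.~W. Helton and J.~Nie. Semidefinite representation of convex sets. \emph{Math. Program.}, 122:21--64, 2010.

\bibitem{HuangNie} L.~Huang and J.~Nie. Finite convergence of the Moment-SOS hierarchy for polynomial matrix optimization. arXiv:2403.17241, 2024.

\bibitem{HJL} Q.~Y. Huang, V.~Jeyakumar, and G.~Li. Piecewise SOS-convex moment optimization and applications via exact semi-definite programs. arXiv:2402.07064, 2024.

\bibitem{JV} V.~Jeyakumar and J.~Vicente-P\'erez. SDP duals without duality gaps for a class of convex minimax programs. arXiv:1307.5151, 2013.

\bibitem{Lasserre} J.~B. Lasserre. Convexity in semialgebraic geometry and polynomial optimization. \emph{SIAM J. Optim.}, 19:1995--2014, 2009.

\bibitem{Shapiro} A.~Shapiro. On duality theory of conic linear problems. In \emph{Semi-Infinite Programming: Recent Advances}, pages 135--165. Kluwer, 2001.

\bibitem{ZKW} J.~Zhen, D.~Kuhn, and W.~Wiesemann. A unified theory of robust and distributionally robust optimization via the primal-worst-equals-dual-best principle. arXiv:2105.00760, 2021.

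\end{thebibliography}}

\end{document}
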